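# Gaussian Variational Inference Undoes the Shrinkage of the R2D2 Prior in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R2D2-Net of Chan, Zhang, Yin and Yu gives the weights of a neural network a prior with a strong pole at zero and heavy tails. Its theory concerns the exact posterior, while its training is variational with Gaussian weights. We ask whether the shrinkage survives a Gaussian approximation, and show that it does not. Consider binary classification from $n$ observations with a ReLU network that has at least six hidden layers and $K$ parameters, of which the truth needs $r$. The exact posterior has squared error $O(r\log n/n)$. Every near-maximizer of the evidence lower bound (ELBO) over Gaussian distributions has squared error of exact order $\min\{1,K\log n/n\}$ at the design points, and also out of sample when $K\log n=O(n)$. It is therefore inconsistent already at $K\asymp n/\log n$, and beyond this size it memorizes the labels. Full covariance matrices, large mixtures and fixed tempering do not help. The cause is the pole, which lets zero-mean weights store label noise in their variances at almost no cost. Polynomial tails alone cause a similar failure.

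## 1 Introduction

A shrinkage prior should make the error of a Bayesian neural network (BNN) depend on the number $r$ of weights that matter, rather than the total number $K$. Chan et al. [1] chose the $R^2$-induced Dirichlet Decomposition (R2D2) prior [2] for this purpose. Its density behaves like $|w|^{2a_\pi-1}$ at zero and like $|w|^{-1-2b}$ at infinity. They state a contraction theorem for the exact posterior with $a_\pi\to0$. They train the network by optimizing an ELBO with Gaussian weights and Gibbs updates of the shrinkage parameters.

This leaves a question: *does the best Gaussian approximation inherit the shrinkage of the R2D2 posterior?*

The shape of the pole gives reason for doubt. Under the prior, $\log|w|$ is spread almost evenly over an interval of length about $1/a_\pi$. Under a centred Gaussian, it occupies a window of bounded length. The Gaussian pays about $\log(1/a_\pi)$ in Kullback–Leibler (KL) divergence wherever this window lies, so the position of the window can carry information for free. We prove that a deep network can convert this information into fit to the label noise. The resulting rates are in Table 1.

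**Table 1.** Expected squared error at the design points, under the conditions of Section 5.

| Prior | Inference | Error |
|---|---|---|
| R2D2 | Exact posterior | $O(r\log n/n)$ |
| R2D2 | Mean field, unrestricted factors | $O(r\log n/n)$ |
| R2D2 | Gaussian | $\asymp\min\{1,K\log n/n\}$ |
| Independent, polynomial tails | Gaussian | $\gtrsim \min\{K,n\}/(n\log n)$, and $\gtrsim1$ if $K\ge n$ |

**Contribution summary:** (1) We determine the rate of the Gaussian variational R2D2-Net up to constants, for every sparse truth. (2) We prove that it memorizes the labels once $K\log n/n\to\infty$. (3) We show that the exact posterior and the unrestricted mean-field approximation attain the sparse rate under the same conditions. The failure is therefore due to the Gaussian shape. (4) We prove a lower bound for all independent priors with polynomial tails, including the horseshoe.

## 2 Related Works

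**Shrinkage Priors for BNNs.** Contraction of exact posteriors for sparse networks was established by Polson and Ročková [3] and Sun et al. [4]. The argument of Chan et al. [1] follows this line and treats the weights as independent. In the R2D2-Net the weights of a layer share a global scale, so we prove the benchmark we need directly.

**Rates of Variational Posteriors.** The general upper bounds of Zhang and Gao [5] and Alquier and Ridgway [6] are usually applied through a term $\mathrm{KL}(q\Vert\Pi)/n$, for a member $q$ of the variational family that fits the truth. Sparse or adaptive rates for networks follow when the family has the same form as the prior. Examples are the spike-and-slab family of Chérief-Abdellatif [7] and the heavy-tailed family of Egels and Castillo [8]. For Gaussians and the R2D2 prior this term has order $K\log n/n$. Upper bounds cannot tell whether it reflects a real error. We show that it does, and we know of no earlier matching lower bound of this kind for deep networks.

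**Failures of Variational Inference.** Coker et al. [9] show that wide mean-field networks with Gaussian priors and odd activations ignore the data; see [10] for tempered linear networks. Our failure is in the opposite direction. Harvey et al. [11] study how covariance restrictions distort hyperparameter learning in linear models. Ghorbani et al. [12] show that mean-field inference finds spurious structure in topic models.

**Variational Dropout and Memorization.** For the improper log-uniform prior, the KL term is exactly scale invariant [13, 14]; Hron et al. [15] examine the difficulties of that prior. Neklyudov et al. [16] observed that zero-mean weights can then hold information in their variances, and trained accurate networks in this way. We use their observation for a proper prior and derive its statistical consequences. Our lookup network draws on bit extraction and memorization constructions [17, 18, 19]. The on–off code in Theorem 3 is borrowed from the theory of capacity per unit cost [20].

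## 3 Preliminaries

**Deep Neural Network.** The network has input dimension $D$, a fixed number $L\ge6$ of hidden layers of width $H$, and a scalar output $f_\theta=f_{L+1}$:
$$f_1=D^{-1/2}W_1x+\mathbf b_1,\qquad f_l=H^{-1/2}W_l(f_{l-1})_++\mathbf b_l .$$
Layer $l$ has $K_l$ weights and biases, and $\theta\in\mathbb R^K$ collects all of them.

**Data and Loss.** The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim P_X$ and $y_i\mid x_i\sim\mathrm{Bernoulli}(p^*(x_i))$. Here $p^*=1/(1+e^{-f^*})$, and likewise $p_\theta=1/(1+e^{-f_\theta})$. Let $\ell_n(f)$ be the log-likelihood of the logit $f$ minus that of $f^*$, and write $\ell_n=\ell_n(f_\theta)$. The losses are
$$d^2(\theta)=\int(p_\theta-p^*)^2\,dP_X,\qquad d_n^2(\theta)=\frac1n\sum_{i=1}^n(p_\theta-p^*)^2(x_i).$$
For bounded $f^*$, the first is within constant factors of the squared Hellinger distance used in [1].

**The R2D2 Prior.** Write $a=a_\pi$. Under the prior $\Pi$ the layers are independent, and within layer $l$,
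$$\theta_j\sim\mathcal N(0,\psi_j\phi_j\omega/2),\quad\psi_j\sim\mathrm{Exp}(1/2),\quad\phi\sim\mathrm{Dir}(a,\dots,a),\quad\omega\sim\mathrm{Ga}(K_la,\xi_l),\quad\xi_l\sim\mathrm{Ga}(b,1).$$
This is the hierarchy of [1] with its noise scale set to one. Given $\xi_l$, the variables $\lambda_j=\phi_j\omega$ are independent $\mathrm{Ga}(a,\xi_l)$. Given $\lambda_j$, the weight $\theta_j$ is Laplace with variance $\lambda_j$.

**Conventions.** The letter $Z$ denotes a standard normal variable. Constants $c,C>0$ do not depend on $n$ and may change between lines. All statements are for large $n$, and "w.h.p." means with probability tending to one. We put
$$U=\min\{K,n\},\qquad V=\min\{K\log n,n\}.$$

## 4 Methodology

### 4.1 The Variational Objective

For a fixed $\beta>0$, define
$$\mathcal L_\beta(q)=\mathbb E_q\ell_n-\beta\,\mathrm{KL}(q\Vert\Pi).$$
Up to a constant, $\mathcal L_1$ is the ELBO. By the chain rule for KL, it is also the ELBO of the full hierarchy when the shrinkage parameters follow their exact conditional law given $\theta$. It is thus the idealized objective of variational Gibbs inference. Other values of $\beta$ give tempering.

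A family $\mathcal Q$ is a *Gaussian family* if it contains all Gaussians with diagonal covariance, and all its members are mixtures of at most $e^{o(U)}$ Gaussians. Covariance matrices are nonsingular and otherwise arbitrary. A *Gaussian variational posterior* is any data-dependent $\hat q\in\mathcal Q$ with
$$\mathcal L_\beta(\hat q)\ge\sup_{\mathcal Q}\mathcal L_\beta-o_P(U).$$

Suppose that $\mathrm{KL}(q\Vert\Pi)\ge B$ for every Gaussian $q$. A mixture $q=\sum_k\alpha_kq_k$ satisfies $q\ge\alpha_kq_k$, so its divergence is at least $B+\sum_k\alpha_k\log\alpha_k\geq B-o(U)$. Hence every diagonal Gaussian $q$, even one chosen using the data, gives
$$\mathbb E_{\hat q}\ell_n\ \ge\ \mathbb E_q\ell_n-\beta\{\mathrm{KL}(q\Vert\Pi)-B\}-o_P(U).\tag{1}$$
To show that $\hat q$ fits noise, it suffices to find one $q$ that does so with divergence close to $B$.

### 4.2 KL Divergence under the R2D2 Prior

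Assume $Ka\le1$. After integrating out $\xi_l$, the variances in layer $l$ have density
$$\frac{\Gamma(b+K_la)}{\Gamma(b)\Gamma(a)^{K_l}}\ \prod_j\lambda_j^{a-1}\ \Big(1+\sum_j\lambda_j\Big)^{-b-K_la}.$$
Multiply by the Laplace densities $(2\lambda_j)^{-1/2}e^{-T_j}$, where $T_j=|\theta_j|\sqrt{2/\lambda_j}$. Changing variables turns $(2\lambda_j)^{-1/2}\lambda_j^{-1}d\lambda_j$ into $|\theta_j|^{-1}dT_j$. The prior density is therefore
$$\pi(\theta)=e^{-A_n-R(\theta)}\prod_{j=1}^K\frac1{|\theta_j|},\qquad e^{-R(\theta)}=\prod_l\mathbb E\,\frac{\prod_{j\in l}\lambda_j^a}{(1+\sum_{j\in l}\lambda_j)^{b+K_la}}.\tag{2}$$
Here $\lambda_j=2\theta_j^2/T_j^2$ with $T_j$ independent standard exponentials. Since $\Gamma(a)\le1/a$, the constant satisfies $A_n\le K\log(1/a)+C$. Moreover,
$$0\le R(\theta)\le-2a\sum_j\log|\theta_j|+C\log\{K(1+\Vert\theta\Vert_\infty)\}.\tag{3}$$
The lower bound holds because each fraction in (2) is at most one. The upper bound follows from Jensen's inequality, together with $\mathbb E\log\lambda_j\ge2\log|\theta_j|$ and
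$$\mathbb E\log\Big(1+\sum_j\lambda_j\Big)\le4\log\Big(1+\sum_j\mathbb E\lambda_j^{1/4}\Big)\le4\log\big(1+CK\Vert\theta\Vert_\infty^{1/2}\big).$$

Let $\kappa(\mu)=\mathbb E\log|\mu+Z|-\mathbb E\log|Z|$. Then $0\le\kappa(\mu)\le C+\log(1+|\mu|)$, the first inequality because $|\mu+Z|$ stochastically dominates $|Z|$. A Gaussian $q$ with marginals $\mathcal N(\mu_j,\sigma_j^2)$ has entropy at most $\sum_j\log(\sqrt{2\pi e}\,\sigma_j)$. So (2) gives
$$\mathrm{KL}(q\Vert\Pi)\ \ge\ B_n+\sum_j\kappa(\mu_j/\sigma_j)+\mathbb E_qR\ \ge\ B_n,\tag{4}$$
where $B_n=A_n+K\{\mathbb E\log|Z|-\frac12\log(2\pi e)\}$. The first inequality is an equality for diagonal $q$. The variance of a zero-mean weight thus enters only through $R$.

### 4.3 A Network That Reads Its Own Weights

Take integers $1\le t\le h\le H/10$ and put $M=h^2t$. Let $z\in[0,1]$ be the first input coordinate, rescaled from $[-1,1]$. For $0\le u,v<h$ and $0\le k<t$, the *cell* $(u,v,k)$ is the set where $\lfloor Mz\rfloor=(uh+v)t+k$. An input is *regular* if $z<1$ and the fractional part of $Mz$ is at most $1-n^{-2}$.

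A *decoder* is a list $G_0,\dots,G_{t-1}:\mathbb R\to[-n,n]$ of continuous piecewise linear functions. We require $J$ knots in total, with $t\le J\le H/10$, all lying in $(-n/2,n/2)$. We also require Lipschitz constants at most $e^\Lambda$, where $\Lambda\ge\log n$. Let $G(s)=G_k(s-2nk)$ for $|s-2nk|\le n/2$. Extend $G$ linearly across the gaps and by constants at the ends. It has at most $3J$ knots.

We build a network with a *table* of $h^2$ free weights $w_{uv}$ that returns $G_k(w_{uv})$ on cell $(u,v,k)$. Put $\epsilon=n^{-2}/M$. For a regular input,
$$hz=u+z_1,\qquad hz_1=v+z_2,\qquad tz_2=k+z_3,\qquad z_1,z_2,z_3\in[0,1-\epsilon].$$

- **Layer 1** holds the ramps $(hz-j+\epsilon)_+$ and $(hz-j)_+$ for $0\le j\le h$. Their difference is $\epsilon\mathbf 1\{u\ge j\}$.
- **Layer 2** forms $e_j=\mathbf 1\{u=j\}$ for $0\le j<h$, and $z_1=hz-\sum_{j\ge1}\mathbf 1\{u\ge j\}$.
- **Layers 3 and 4** copy the $e_j$ and apply the same two steps to $z_1$. This produces $e'_j=\mathbf 1\{v=j\}$ and $z_2$.
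- **Layer 5** holds $2t$ ramps of $tz_2$, of which $k$ is a linear combination. It also holds
$$o_i=\Big(\sum_jw_{ji}e_j+n(2e'_i-1)\Big)_+,\qquad0\le i<h.$$
If $\max|w_{ji}|\le n/2$, then $\sum_io_i=n+w_{uv}$.
- **Layer 6** holds one ramp of $s=\sum_io_i-n+2nk$ for each knot of $G$. An affine combination of these is $G(s)$. Any later layers carry its positive and negative parts.

To cancel the normalizing factors, multiply the weights outside the table by $\sqrt D$ or $\sqrt H$, and let layer 4 hold $\sqrt H e_j$ in place of $e_j$.

The output always lies in $[-n,n]$. It equals $G_k(w_{uv})$ for regular inputs when $\max|w_{ji}|\le n/2$. The network uses at most $H/2$ units per layer and has only $O(hJ)$ nonzero parameters outside the table.

## 5 Consistency and Inconsistency of R2D2-Net

**Regularity Conditions.** The constants $L\ge6$, $b>0$, $\eta\in(0,1/2]$ and $C_0$ are fixed. The architecture, the truth, $P_X$ and $a$ may depend on $n$.

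- **A.1** The input lies in $[-1,1]^D$ with $D\le H$. Its first coordinate has a density bounded by $C_0$.
- **A.2** The width satisfies $n^\eta\le H\le n^{C_0}$. Thus $K\asymp H^2$ and $U\ge n^{2\eta}$.
- **A.3** The truth is $f^*=f_{\theta^*}$, with $\Vert f^*\Vert_\infty\le C_0$ and $\Vert\theta^*\Vert_\infty\le n^{C_0}$. At most $r$ entries of $\theta^*$ are nonzero, where $1\le r\le U^{1-\eta}$. They involve at most $H/2$ units of each hidden layer.
- **A.4** The prior is R2D2 with $n^{-C_0}\le a\le K^{-1-\eta}$.

Condition A.4 is the strong-shrinkage regime of [2], with $K$ as the number of coefficients. We first record that the prior works as intended.

**Theorem 1.** *Assume A.1–A.4. Let $\tilde q$ be the exact posterior, or a product distribution within $1$ of maximizing $\mathcal L_1$ over all product distributions. Then w.h.p.*
$$\mathbb E_{\tilde q}(d^2+d_n^2)\le Cr\log n/n.$$

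Our main result is that the Gaussian approximation replaces $r$ by $K$.

**Theorem 2.** *Assume A.1–A.4, fix $\beta>0$, and let $\hat q$ be any Gaussian variational posterior. Put $\varepsilon_n^2=\min\{1,K\log n/n\}$.*

1. *W.h.p., $\ \mathbb E_{\hat q}d_n^2\le C\varepsilon_n^2\ $ and $\ \hat q(d_n^2\ge c\,\varepsilon_n^2)\ge c$.*
2. *If $K\log n=O(n)$, both statements also hold with $d$ in place of $d_n$.*
3. *If $K\log n/n\to\infty$, the training cross-entropy vanishes in probability:*
$$-\frac1n\sum_{i=1}^n\mathbb E_{\hat q}\big[y_i\log p_\theta(x_i)+(1-y_i)\log\{1-p_\theta(x_i)\}\big]\to0 .$$

**Remark 2.1.** Consistency in $d_n$ holds exactly when $K=o(n/\log n)$. Take $K\asymp n/\log n$ and bounded $r$. The squared Hellinger error of the exact posterior is then $O(\log n/n)$, while that of its best Gaussian approximation stays bounded away from zero.

**Remark 2.2.** Averaging predictions does not restore consistency at the design points. The root mean squared error of $\mathbb E_{\hat q}p_\theta$ there is w.h.p. at least $c\,\varepsilon_n^2$.

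**Remark 2.3.** Part 2 needs an upper bound on $K$. When $K\ge n$, there is a Gaussian variational posterior with $\mathbb E_{\hat q}d^2\to0$ and another with $\mathbb E_{\hat q}d^2\ge c$. Optimizing the ELBO to within $o(n)$ then leaves predictions at new inputs undetermined.

Removing the pole does not remove the problem.

**Theorem 3.** *Assume A.1–A.3 and $H\le n^{1-\eta}$. Let the parameters be independent under $\Pi$, with density $\tau^{-1}\pi_0(w/\tau)$. Here $n^{-C_0}\le\tau\le1$ is deterministic, and $\pi_0$ is a fixed density with $\pi_0(w)\ge C_0^{-1}(1+|w|)^{-C_0}$. For fixed $\beta>0$, any Gaussian variational posterior satisfies, w.h.p.,*
$$\mathbb E_{\hat q}d_n^2\ \ge\ c\,\frac{U^2}{nV}\ \ge\ c\,\frac{\min\{K,n\}}{n\log n}.$$
*In particular, $\mathbb E_{\hat q}d_n^2\ge c$ when $K\ge n$.*

This covers the horseshoe, horseshoe+, generalized double Pareto and Student priors with a deterministic global scale. It also covers independent copies of the marginal R2D2 prior with any fixed $a_\pi$ and $b$. All proofs are in the appendix.

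## 6 Discussion

**The Pole and the Tail.** The two properties for which [1] selects the R2D2 prior each allow cheap storage. The pole lets a weight hold order $\log n$ bits in its variance. A polynomial tail lets a weight move $\alpha$ standard deviations at a cost of $O(\log\alpha)$, although the move stands out against Gaussian noise as an event of probability about $e^{-\alpha^2/2}$.

**Variational Dropout.** Sparse variational dropout [14] maximizes $\mathbb E_q\ell_n-\sum_j\kappa(\mu_j/\sigma_j)$ over diagonal Gaussians. This penalty is nonnegative, and it is $o(U)$ for the distributions in Lemma 4. Theorem 2 therefore holds for this objective with the same proof. Molchanov et al. reported that their trained networks did not fit random labels. Taking $f^*=0$ shows that, in our setting, every near-optimal solution does fit them once $K\log n/n\to\infty$.

**Limitations.** The theorems are asymptotic and concern global near-maximizers, which gradient descent may never reach. The construction for Theorem 2 uses variances as small as $\exp(-n^c)$, although that for Theorem 3 uses only polynomial scales.

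The algorithm in [1] also feeds sampled scales back into the weight variances, so it does not literally maximize $\mathcal L_\beta$. The experiments there use a shared global scale with $a_\pi=0.6$, a case we do not cover. We make no claim about those experiments. The out-of-sample error of exact maximizers when $K\log n/n\to\infty$ remains open, as does the case of fewer than six hidden layers.

## 7 Conclusion

The R2D2 posterior adapts to sparsity, but its best Gaussian approximation has an error governed by the full parameter count. The divergence that a Gaussian must pay merely to imitate the prior can be reused to fit noise. Guarantees for shrinkage priors in deep networks therefore depend on the shape of the variational factors, and unrestricted factors suffice to recover them.

## Appendix: Technical Details

**Overview.** Lemma 1 converts likelihood gain into estimation error. Lemma 2 finds noise to fit. Lemmas 3 and 4 store it in a Gaussian distribution. The proofs of the theorems follow.

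We use three elementary facts. The log-likelihood of an observation is 1-Lipschitz in its logit. By A.1, an input is irregular with probability $O(n^{-2})$, so w.h.p. all $x_i$ are regular. Finally, if $\Vert\theta\Vert_\infty,\Vert\theta'\Vert_\infty\le A$ with $A\ge1$, induction over the layers gives
$$\Vert f_\theta-f_{\theta'}\Vert_\infty\le(L+1)(2HA)^{L+1}\Vert\theta-\theta'\Vert_\infty.\tag{5}$$

Let $S=S(\theta)\le K$ be the least $s\ge1$ such that $\Vert p_\theta-p_{\theta'}\Vert_\infty\le1/n$ for some $\theta'$ with at most $s$ nonzero entries.

**Lemma 1** (Uniform deviations). *Assume A.1–A.3 and fix $\gamma\ge1$. W.h.p., for all $\theta$ and with constants independent of $\gamma$,*
$$\ell_n\le C\sqrt{\min\{S\log n,n\}}\,(\sqrt n\,d_n+1)-c\,nd_n^2,\tag{6}$$
$$nd^2\le C(nd_n^2+S\log n),\tag{7}$$
$$\gamma\,nd_n^2\le e^\gamma(nd^2+C)+CS\log n.\tag{8}$$

*Proof.* We first count networks as in [17]. By Warren's bound, in the form given in [21], $m$ polynomials of degree at most $L+1$ in $s$ variables have at most $(Cm)^s$ sign patterns in $\{-1,0,1\}^m$.

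Fix $N\le n^C$ inputs and one of the at most $K^s$ supports of size $s$. Once the signs in earlier layers are fixed, the $NH$ pre-activations of the next layer are such polynomials in the parameters. At the output we compare with the logits of $1/n,\dots,(n-1)/n$. So the vector of values $\lfloor np_{\theta'}\rfloor$ has at most $K^s(CNH)^{Ls}(CNn)^s\le n^{Cs}$ possibilities. Choose one network for each. We obtain a set $\mathcal N_s$ such that, whenever $S(\theta)\le s$, the function $p_\theta$ is within $2/n$ of a member at all $N$ inputs.

For (6), let $\Delta_i=(p_\theta-p^*)(x_i)$. Let $\zeta_i=1/p^*(x_i)$ if $y_i=1$ and $\zeta_i=-1/(1-p^*(x_i))$ otherwise. Given the design, the $\zeta_i$ are independent and centred, with $1\le|\zeta_i|\le C$. Therefore
$$\ell_n=\sum_i\log(1+\zeta_i\Delta_i)\le\sum_i\zeta_i\Delta_i-c\,nd_n^2.\tag{9}$$
By Cauchy–Schwarz, the sum on the right is at most $Cnd_n$. By Hoeffding's inequality, it is at most $C\sqrt{s\log n}\,\sqrt n\,d_n$ on all of $\mathcal N_s$, except with probability $n^{-s}$. Sum these probabilities over $s$. Passing from $\mathcal N_s$ to $\theta$ changes both $\sum_i\zeta_i\Delta_i$ and $\sqrt n\,d_n$ by $O(1)$. This proves (6).

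For the other bounds, let $g_\theta=(p_\theta-p^*)^2\in[0,1]$. Draw $N=n^4K$ i.i.d. inputs, with empirical law $P_N$, and form the sets $\mathcal N_s$ for them. Symmetrization and the finite-class bound for $\mathcal N_K$ give
$$\mathbb E\sup_\theta|P_Ng_\theta-d^2|\le8/n+C\sqrt{K\log n/N}.$$
By the bounded differences inequality, the supremum is w.h.p. at most $9/n$.

Now draw $x_1,\dots,x_n$ from $P_N$ with replacement. Their joint law is within $n^2/N$ of $P_X^{\otimes n}$ in total variation. For any real $\gamma$, conditionally on $P_N$,
$$\mathbb E\exp\Big\{\gamma\sum_ig_\theta(x_i)\Big\}\le\exp\{(e^\gamma-1)nP_Ng_\theta\}.$$
Markov's inequality and a union bound show that w.h.p., for all $s$ and all members of $\mathcal N_s$,
$$\gamma\,nd_n^2\le(e^\gamma-1)nP_Ng_\theta+Cs\log n .$$
Passing to general $\theta$, and from $P_N$ to $P_X$, changes $nd_n^2$ and $nP_Ng_\theta$ by $O(1)$. The choice $\gamma=-1$ gives (7), and $\gamma\ge1$ gives (8). ∎

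Let $\ell^{(m)}(g)$ be the change in log-likelihood when the true logit is raised by the constant $g$ on cell $m$.

**Lemma 2** (Noise to fit). *Assume A.1 and A.3. There are constants $c_1,C_1$ with the following property. For each fixed $\alpha\ge1$ there is $N_0(\alpha)\ge\alpha^2$ such that, if $M\to\infty$ and $N=n/M\ge N_0(\alpha)$, then w.h.p. some set $\mathcal O$ of at least $e^{-C_1\alpha^2}M$ cells satisfies*
$$\ell^{(m)}(\delta)\ge c_1\alpha^2/2\quad(m\in\mathcal O),\qquad\sum_m\sup_{0\le g\le\delta}|\ell^{(m)}(g)|\le\alpha^2M,$$
*where $\delta=c_1\alpha/\sqrt N\le1$.*

*Proof.* Let $N_m$ count the observations in cell $m$, and let $Y_m$ be the sum of their residuals $y_i-p^*(x_i)$. Taylor's theorem gives
$$|\ell^{(m)}(g)-gY_m|\le g^2N_m/8.\tag{10}$$

Each cell has probability at most $2C_0/M$, so $\sum_m\mathbb EN_m^2\le(1+2C_0)nN$. Put $A=8(1+2C_0)$ and $F=\sum_m(N_m-AN/2)_+$. The inequality $(x-y)_+\le x^2/(4y)$ gives $\mathbb EF\le n/16$. One observation changes $F$ by at most one, so w.h.p. $F\le n/8$. The cells with $N_m>AN$ then hold at most $n/4$ observations, and those with $N_m<N/2$ hold at most $n/2$. Hence at least $M/(4A)$ cells have $N/2\le N_m\le AN$.

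Let $\mathcal O$ consist of those among them with $Y_m\ge\alpha\sqrt N$. Given the design, the $Y_m$ are independent, and in these cells they have variance at least $cN$. By the Berry–Esseen theorem, each such cell belongs to $\mathcal O$ with probability at least
$$\mathbb P(Z\ge C\alpha)-C/\sqrt N\ge e^{-C'\alpha^2},$$
provided $N_0(\alpha)$ is large. The law of large numbers gives the size of $\mathcal O$. With $c_1=1/A$, inequality (10) gives the first claim.

Given the design, $\sum_m|Y_m|$ has mean at most $\sqrt{nM}/2$ and variance at most $n/4$. It is therefore w.h.p. at most $\sqrt{nM}$. Now (10) bounds the sum in the second claim by $\delta\sqrt{nM}+\delta^2n/8\le\alpha^2M$. ∎

**Lemma 3** (Gaussian read-out). *Assume A.1–A.3 and fix a decoder. There is a set $\mathcal A$ of $O(r+H+hJ)$ coordinates outside the table, with laws $\mathcal N(\mu_j,\sigma_j^2)$, such that:*

1. *$|\mu_j|\le e^{C\Lambda}$ and $|\log\sigma_j|\le C\Lambda$, and only $O(r+hJ)$ of the means are nonzero.*
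2. *Give the remaining coordinates any Gaussian laws with means and variances $O(1)$. The resulting product $q$ satisfies, for every regular $x$ in cell $(u,v,k)$,*
$$\mathbb E_q|f_\theta(x)-f^*(x)-G_k(w_{uv})|\le n^{-2}.$$

*Proof.* Place the network of Section 4.3 on units not used by $\theta^*$, and add the two outputs. Call the result $\bar\theta(w)$. Its entries outside the table are bounded by $e^{C\Lambda}$. Let $\mathcal A$ consist of the nonzero ones together with the whole output layer.

We suppress the remaining coordinates by rescaling. Give each unit $\nu$ of hidden layer $l$ the exponent $m(\nu)=l$ if $l\le4$, and $m(\nu)=l+1$ otherwise. As exceptions, the units $e_j$ of layer 4 and $o_i$ of layer 5 receive exponent $5$. The inputs, the output, and the constant input feeding each bias receive exponent $0$.

For $\rho>1$, obtain $\theta^\sharp$ from $\theta$ by multiplying the parameter from $\nu$ to $\nu'$ by $\rho^{m(\nu)-m(\nu')}$. Positive homogeneity of ReLU gives $f_{\theta^\sharp}=f_\theta$. The multiplier is $1$ on the table and at most $1/\rho$ on every other hidden-layer parameter.

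For $j\in\mathcal A$, choose the law of $\theta_j$ so that $\theta_j^\sharp\sim\mathcal N(\bar\theta_j,\rho^{-2})$. Then $\Vert\theta^\sharp-\bar\theta(w)\Vert_\infty\le\Xi/\rho$ and $\max|w_{ji}|\le\Xi$, where $\Xi$ is the largest absolute value of $K$ Gaussians with bounded means and variances. By (5),
$$\mathbb E_q\Vert f_\theta-f_{\bar\theta(w)}\Vert_\infty\le C\rho^{-1}\,\mathbb E\big[\{H(e^{C\Lambda}+\Xi)\}^{L+1}\Xi\big]\le n^{-3}$$
for $\rho=e^{C'\Lambda}$ with $C'$ large. This choice also gives claim 1.

Finally, $f_{\bar\theta(w)}(x)-f^*(x)$ lies in $[-n,n]$. It equals $G_k(w_{uv})$ unless $\Xi>n/2$, an event of probability at most $Ke^{-cn^2}$. Claim 2 follows. ∎

**Lemma 4** (Storage in the variances). *Assume A.1–A.4. Let $t=\lfloor(\eta^2/4)\log_3n\rfloor$ and $t\le h\le\min\{H/10,\sqrt n\}$. Let $g$ be constant on cells, with values in $\{-\delta,0,\delta\}$ and $0<\delta\le\log n$. There is a diagonal Gaussian $q$ such that, uniformly in $g$ and regular $x$,*
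$$\mathrm{KL}(q\Vert\Pi)\le B_n+o(U),\qquad\mathbb E_q|f_\theta(x)-f^*(x)-g(x)|\le2n^{-2}.$$

*Proof.* Number the strings in $\{-\delta,0,\delta\}^t$ by $j=0,\dots,3^t-1$. If the values of $g$ on the cells $(u,v,0),\dots,(u,v,t-1)$ form string $j$, let $w_{uv}\sim\mathcal N(0,n^{-12j})$. With probability at least $1-2n^{-4}$,
$$|w_{uv}|\in I_j=[\,n^{-6j-4},\ n^{-6j+1}/3\,].$$
These intervals are separated by gaps of length at least $n^{-6\cdot3^t}$.

Let $G_k$ equal entry $k$ of string $j$ on $\pm I_j$. Extend it linearly across the gaps and by constants at the ends. This is a decoder with $J=4t3^t$ and $\Lambda=7\cdot3^t\log n$. Apply Lemma 3, giving all unassigned coordinates the law $\mathcal N(0,1)$. Since $\mathbb E_q|G_k(w_{uv})-g(x)|\le4\delta n^{-4}$, the second claim follows.

Every coordinate has $|\mu_j|\le e^{C\Lambda}$ and $|\log\sigma_j|\le C\Lambda$. Hence (3) and $Ka\le1$ give $\mathbb E_qR\le C\Lambda$. Only nonzero means contribute to the sum in (4), and the first inequality there is an equality. Using $h\le\sqrt U$, $3^t\le n^{\eta^2/4}$ and $U\ge n^{2\eta}$, we obtain
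$$\mathrm{KL}(q\Vert\Pi)-B_n\le C(r+hJ)\Lambda\le CU\big(n^{-2\eta^2+\eta^2/4}+n^{-\eta+\eta^2/2}\big)\log^2n=o(U).\qquad∎$$

**Proof of Theorem 1.** *Step 1: a product distribution with large ELBO.* By (5), we can choose $\delta=n^{-C}$ so that $|\ell_n|\le1$ on the cube $\Vert\theta-\theta^*\Vert_\infty\le\delta$. Define a product density $q_0$ on this cube. Its $j$th factor is uniform if $\theta_j^*\ne0$, and equals $a\delta^{-2a}|w|^{2a-1}$ otherwise. By (2) and (3), $\pi(\theta)\ge n^{-C}\prod_ja|\theta_j|^{2a-1}$ on the cube. Thus
$$\frac{q_0}{\pi}\le n^C\delta^{-2aK}\prod_{j:\,\theta_j^*\ne0}\frac{|\theta_j|^{1-2a}}{2a\delta}\le n^{Cr}.$$
So $\mathcal L_1(q_0)\ge-Cr\log n$. The exact posterior maximizes $\mathcal L_1$ over all distributions. In both cases, therefore, $\mathcal L_1(\tilde q)\ge-Cr\log n$.

*Step 2: the prior law of $S$.* Fix $1\le s<K$. All $\xi_l$ exceed $n^{-s}$, except with probability $Cn^{-bs}$. Condition on such values. The coordinates are then independent with $\mathbb E\theta_j^2\le an^s$, so $\Vert\theta\Vert_\infty\le n^s$ except with probability $n^{-s}$. On that event, by (5), deleting all entries of size at most $\delta_s=n^{-Cs}$ changes $p_\theta$ by at most $1/n$.

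The variable $\xi_l\lambda_j$ is $\mathrm{Ga}(a,1)$, and $1/\Gamma(a)\le2a$. Therefore
$$\mathbb P(|\theta_j|>\delta_s)\le\mathbb E\min\{1,\lambda_j/\delta_s^2\}\le2a\int_0^\infty\min\{1,yn^s/\delta_s^2\}\,y^{a-1}e^{-y}\,dy\le Cas\log n.$$
More than $s$ entries exceed $\delta_s$ with probability at most $\binom Ks(Cas\log n)^s\le(CKa\log n)^s$. Since $Ka\le n^{-2\eta^2}$, we conclude that $\Pi(S>s)\le n^{-cs}$ for all $s\ge1$. Hence $\int n^{c_2S}d\Pi\le n$ for some small constant $c_2>0$.

*Step 3: change of measure,* in the manner of [22]. Let $X=n(d^2+d_n^2)$. By (6) and (7), w.h.p. $\ell_n+c_3X\le C_3S\log n$ for all $\theta$. Fix $\epsilon\in(0,1)$ with $\epsilon C_3\le c_2$. Then
$$\int e^{\ell_n+\epsilon c_3X}d\Pi\le\int e^{(1-\epsilon)\ell_n}\,n^{c_2S}\,d\Pi .$$
The right side has expectation at most $n$, because $\mathbb Ee^{(1-\epsilon)\ell_n}\le1$ for each $\theta$. It is therefore w.h.p. at most $n^2$. The Donsker–Varadhan inequality gives
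$$\epsilon c_3\,\mathbb E_{\tilde q}X\le-\mathcal L_1(\tilde q)+2\log n\le Cr\log n.\qquad∎$$

**Proof of Theorem 2.** Combining (1), (4) and Lemma 4 shows that w.h.p., for every $g$ allowed in that lemma,
$$\mathbb E_{\hat q}\ell_n\ge\ell_n(f^*+g)-o_P(U).\tag{11}$$

*Part 1.* Take $t$ as in Lemma 4 and
$$h=\Big\lfloor\min\Big\{H/10,\sqrt{n/(N_0(1)t)}\Big\}\Big\rfloor .$$
Then $M\asymp V$ and $n/M\ge N_0(1)$. Apply Lemma 2 with $\alpha=1$, and let $g=\delta$ on $\mathcal O$ and $g=0$ elsewhere. Since $U\le V$, inequality (11) gives $\mathbb E_{\hat q}\ell_n\ge c_4V$ w.h.p.

On the other hand, (6) gives, for all $\theta$,
$$\ell_n\le C\sqrt V(\sqrt n\,d_n+1)-c\,nd_n^2\le C_4V-c'nd_n^2.\tag{12}$$
Taking expectations yields $n\mathbb E_{\hat q}d_n^2\le CV$. Since $\ell_n\le C_4V$ everywhere, the set $\mathcal E=\{\ell_n\ge c_4V/2\}$ has $\hat q(\mathcal E)\ge c_4/(2C_4)$. On $\mathcal E$, the first inequality of (12) forces $nd_n^2\ge c_5V$. As $V=n\varepsilon_n^2$, this proves part 1.

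*Part 2.* Here $K\log n\le CV$, so the upper bound follows from (7). On $\mathcal E$, inequality (8) gives
$$\gamma c_5V\le e^\gamma(nd^2+C)+C_5V,$$
with $C_5$ independent of $\gamma$. Choosing $\gamma=1+C_5/c_5$ gives $nd^2\ge cV$ on $\mathcal E$.

*Part 3.* Take instead $h=\lfloor\min\{H/10,\sqrt n\}\rfloor$, so that $M/n\to\infty$. The expected number of observations sharing a cell with another is $O(n^2/M)=o(n)$. Set $g=(2y_i-1)\log n$ on each cell containing a single observation $i$, and $g=0$ elsewhere. Under $f^*+g$, an isolated observation has cross-entropy $O(1/n)$, and any other has cross-entropy $O(1)$. The total is $o_P(n)$. By (11), the same holds for the expected total under $\hat q$. ∎

**Proof of Remarks 2.2 and 2.3.** For the first remark, integrate (9) against $\hat q$ to get
$$c_4V\le\sum_i\zeta_i(\mathbb E_{\hat q}p_\theta-p^*)(x_i),$$
and apply Cauchy–Schwarz.

For the second, $U=n$. The distribution $q$ that Lemma 4 provides in part 3 has total cross-entropy $o_P(n)$ and divergence $B_n+o(n)$. Every member of $\mathcal Q$ has nonnegative cross-entropy and divergence at least $B_n-o(n)$. So $q$ is itself a Gaussian variational posterior. The occupied cells have total probability $O(n/M)\to0$, which gives $\mathbb E_qd^2\to0$. Setting $g=\log n$ on the empty cells preserves near-optimality and gives $\mathbb E_qd^2\ge c$. ∎

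**Proof of Theorem 3.** The tail assumption gives
$$\mathrm{KL}(\mathcal N(\mu,\sigma^2)\Vert\pi_0)\le C+\log(1/\sigma)+C\log(1+|\mu|+\sigma).\tag{13}$$
The infimum $\kappa_0$ of the left side is attained at some $(\mu_0,\sigma_0)$ with $\sigma_0>0$. Indeed, KL is lower semicontinuous with weakly compact sublevel sets. A weak limit of Gaussians is Gaussian or a point mass, and point masses have infinite divergence. Since $\Pi$ is a product, $\mathrm{KL}(q\Vert\Pi)$ is at least the sum of the marginal divergences. Thus (1) applies with $B=K\kappa_0$.

Fix a large constant $\alpha$. Take $t=1$ and $h=\lfloor\min\{H/10,\sqrt{n/N_0(\alpha)}\}\rfloor$, so that $M\asymp U$. Let $\mathcal O$ and $\delta$ be as in Lemma 2. Let $G_0$ rise linearly from $0$ at $\tau(\mu_0+\alpha^2\sigma_0)$ to $\delta$ at $\tau(\mu_0+2\alpha^2\sigma_0)$, and be constant on either side. This is a decoder with $J=2$ and $\Lambda=C\log n$.

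Apply Lemma 3. Give the table entries of the cells in $\mathcal O$ the law $\mathcal N(\tau(\mu_0+3\alpha^2\sigma_0),\tau^2\sigma_0^2)$. Give every other coordinate outside $\mathcal A$ the optimal law $\mathcal N(\tau\mu_0,\tau^2\sigma_0^2)$. For each cell $m$, the decoded value lies in $[0,\delta]$, and it equals $\delta\mathbf 1\{m\in\mathcal O\}$ except with probability $e^{-\alpha^4/2}$. Lemma 2 and (13) therefore give, w.h.p.,
$$\mathbb E_q\ell_n\ge\tfrac12c_1\alpha^2|\mathcal O|-2e^{-\alpha^4/2}\alpha^2M-1,$$
$$\mathrm{KL}(q\Vert\Pi)-K\kappa_0\le C_6|\mathcal O|\log(2\alpha)+O((r+H)\log n),$$
where $C_6$ does not depend on $\alpha$. The last term is $o(U)$ by A.2, A.3 and $H\le n^{1-\eta}$.

Choose $\alpha$ so large that
$$\tfrac12c_1\alpha^2-2\alpha^2e^{C_1\alpha^2-\alpha^4/2}-\beta C_6\log(2\alpha)\ge1 .$$
Since $M\le e^{C_1\alpha^2}|\mathcal O|$, inequality (1) gives $\mathbb E_{\hat q}\ell_n\ge|\mathcal O|-o_P(U)\ge cU$ w.h.p. By (6) and Jensen's inequality,
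$$cU\le C\sqrt V\Big(\sqrt{n\,\mathbb E_{\hat q}d_n^2}+1\Big).$$
Finally, $V\le U\log n$, so $\sqrt V=o(U)$, and the theorem follows. ∎
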